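# A distributed algorithm for multi-agent MILPs: a short proof of finite-time feasibility and of the performance bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the distributed algorithm of Falsone, Margellos and Prandini for Mixed Integer Linear Programs (MILPs) in which agents are coupled through shared resources. Its iterates are known to be feasible from some iteration on, provided that the local sets are bounded, the tightened relaxation has unique primal and dual solutions, and standard network and step size conditions hold. Under a Slater condition they also satisfy an explicit cost bound. We give a short proof of both results, with the same constants, in which the only theorem quoted is linear programming duality. The existing proof compares each iterate with the solution of the relaxation, and has to recover that solution as a limit of averages. We compare the iterates with one another, which makes primal recovery unnecessary and yields feasibility and performance from a single inequality. The step sizes need only be positive, vanishing and non-summable.**

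***Index Terms*—Distributed optimization, mixed integer programming, dual decomposition**

## I. Introduction

Let $m$ agents share $p\ge 1$ resources. Agent $i$ picks a vector $x_i$ in the mixed integer set

$$X_i=\{x_i\in\mathbb R^{n_{c,i}}\times\mathbb Z^{n_{d,i}}: D_ix_i\le d_i\},$$

pays $c_i^\top x_i$, and consumes $A_ix_i\in\mathbb R^p$. Given the capacities $b\in\mathbb R^p$, the agents' joint problem is

$$\begin{aligned}\min_{x_1,\dots,x_m}\quad & c^\top x=\sum_{i=1}^m c_i^\top x_i\\ \text{subject to:}\quad & Ax=\sum_{i=1}^m A_ix_i\le b,\\ & x_i\in X_i,\quad i=1,\dots,m.\end{aligned}\tag{$\mathcal P$}$$

Here $x$ and $c$ stack the vectors $x_i$ and $c_i$, and $A=[A_1\cdots A_m]$. Inequalities, maxima and minima of vectors are component-wise, and $\|\cdot\|$ is the Euclidean norm.

Pricing the resources splits $\mathcal P$ into $m$ small problems, but their solutions may together exceed the capacities. Vujanic et al. [1] overcome this by holding back a reserve $\rho\ge0$. They work with the relaxation

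$$\min\{c^\top x:\ Ax\le b-\rho,\ x\in C\},\qquad C=\prod_{i=1}^m\operatorname{conv}(X_i),\tag{$\mathcal P_{\mathrm{LP},\rho}$}$$

and with its dual

$$\max_{\lambda\ge0}\ \min_{x\in C}\ \big\{c^\top x+\lambda^\top(Ax-b+\rho)\big\}.\tag{$\mathcal D_\rho$}$$

In [2], Falsone, Margellos and Prandini let a coordinator adapt $\rho$ to the decisions that the agents actually try. In [3] they replace the coordinator by communication over a time-varying network. Under the boundedness, step size, network and uniqueness assumptions recalled below, they prove that the iterates are eventually feasible, and under a Slater condition they bound their cost. Later work, such as [4], [5], develops different algorithms. We know of no other proof of the two theorems of [3].

That proof follows [2] and imports three substantial results:

1. The multipliers converge [6, Theorem 1], which rests on [7].
2. A minimizer of the Lagrangian at the optimal multiplier differs from the solution of the relaxation in at most $p$ agents [1, Theorem 2.5].
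3. Weighted averages of the primal iterates converge to the solution of the relaxation [6, Theorem 2].

The third result is needed because the reserve covers only differences between decisions that were tried, and the solution of the relaxation is generally not among them. Its proof requires summability estimates for the consensus errors.

In this paper we compare two iterates instead, so that their difference is covered by the reserve by construction. This removes the third result, together with the averages and the summability estimates. The one fact needed in its place is read off from the same inequality that proves the first result. For the second, we give a direct argument of a few lines, showing that $A$ is injective on the set of Lagrangian minimizers. No result of [1]–[7] is assumed.

Section II recalls the algorithm and states the results, and Section III proves them. Section IV illustrates the argument on a small charging problem, and Section V concludes.

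## II. Algorithm and proposed approach

At iteration $k$, agent $i$ gives weight $a^i_j(k)\ge0$ to agent $j$, and its neighbors are $\mathcal N_i(k)=\{j:a^i_j(k)>0\}$. We write $\operatorname{vert}(X_i)$ for the vertex set of $\operatorname{conv}(X_i)$, and $[\,\cdot\,]_+$ for the projection onto $\mathbb R^p_+$.

---

**Algorithm 1** (from [3])

Start from $\lambda_i(0)=\rho_i(0)=0$. For $k=0,1,\dots$, every agent $i$ computes:

1. $\ell_i(k)=\sum_{j}a^i_j(k)\lambda_j(k)$
2. $x_i(k+1)\in\arg\min_{x_i\in\operatorname{vert}(X_i)}(c_i^\top+\ell_i(k)^\top A_i)x_i$
3. $\bar s_i(k+1)=\max_{1\le r\le k+1}A_ix_i(r)$ and $\underline s_i(k+1)=\min_{1\le r\le k+1}A_ix_i(r)$
4. $\rho_i(k+1)=\max\big\{\max_{j\in\mathcal N_i(k)}\rho_j(k),\ p\,(\bar s_i(k+1)-\underline s_i(k+1))\big\}$
5. $\lambda_i(k+1)=\Big[\ell_i(k)+\alpha(k)\Big(A_ix_i(k+1)-\frac{b-\rho_i(k+1)}m\Big)\Big]_+$

---

Ties in step 2 may be broken arbitrarily.

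The idea of our proof is as follows. Eventually all but $p$ agents stop changing their decisions, so the consumptions of any two late iterates differ by at most the reserve. Moreover, each tightened constraint must hold infinitely often, since otherwise its price would diverge. Every late iterate therefore satisfies the original constraints.

### *A. Statement of the main results*

**Assumption 1** (Boundedness)**.** *Each $X_i$ is non-empty and bounded.* □

Each $X_i$ is then a finite union of polytopes. Hence $\operatorname{conv}(X_i)$ is a polytope, and $\operatorname{vert}(X_i)$ is a finite non-empty subset of $X_i$.

**Assumption 2** (Step size)**.** *The step sizes satisfy $\alpha(k)>0$, $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.* □

This is weaker than the assumption in [3], where the step sizes must also be non-increasing and square-summable.

**Assumption 3** (Weight coefficients)**.** *Each matrix $W(k)=[a^i_j(k)]_{i,j}$ is doubly stochastic. For some $\eta\in(0,1)$ independent of $k$, its diagonal entries and all its non-zero entries are at least $\eta$.* □

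**Assumption 4** (Connectivity)**.** *Let $E_\infty$ consist of the pairs $(j,i)$ with $a^i_j(k)>0$ infinitely often. These edges form a strongly connected graph on $\{1,\dots,m\}$. For some $T\ge1$, each of them has positive weight at least once in any $T$ consecutive iterations.* □

The performance bound involves a counterpart of $\rho_i(k)$ for the cost, given by $\gamma_i(0)=0$ and

$$\gamma_i(k+1)=\max\Big\{\max_{j\in\mathcal N_i(k)}\gamma_j(k),\ p\Big(\max_{1\le r\le k+1}c_i^\top x_i(r)-\min_{1\le r\le k+1}c_i^\top x_i(r)\Big)\Big\}.$$

**Proposition 1** (Consensus)**.** *Under Assumptions 1–4:*

*(i) There are $\bar\rho\ge0$, $\bar\gamma\ge0$ and $K_0$ such that $\rho_i(k)=\bar\rho$ and $\gamma_i(k)=\bar\gamma$ for all $i$ and all $k\ge K_0$. For all $i$ and all $k,r\ge1$,*

$$A_i\big(x_i(k)-x_i(r)\big)\le\bar\rho/p,\qquad c_i^\top\big(x_i(k)-x_i(r)\big)\le\bar\gamma/p.\tag{1}$$

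*(ii) The disagreement $\Delta(k)=\max_{i,j}\|\ell_i(k)-\ell_j(k)\|$ tends to zero.* □

The last two assumptions concern the final reserve $\bar\rho$.

**Assumption 5** (Uniqueness)**.** *Each of $\mathcal P_{\mathrm{LP},\bar\rho}$ and $\mathcal D_{\bar\rho}$ has exactly one solution. That of $\mathcal D_{\bar\rho}$ is denoted by $\lambda^\star$.* □

**Assumption 6** (Slater)**.** *For some $\hat x\in C$ and $\zeta>0$, we have $A\hat x\le b-\bar\rho-m\zeta\mathbf 1$, where $\mathbf 1$ is the all-ones vector.* □

The following are Theorems 1 and 2 of [3], under the weaker step size assumption.

**Theorem 1** (Finite-time feasibility)**.** *Under Assumptions 1–5, there is a finite $K$ such that the iterate $x(k)$ of Algorithm 1 is feasible for $\mathcal P$ whenever $k\ge K$.* □

**Theorem 2** (Performance guarantees)**.** *Under Assumptions 1–6, there is a finite $K$ such that, whenever $k\ge K$, the iterate $x(k)$ is feasible for $\mathcal P$ and*

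$$c^\top x(k)-J^\star_{\mathcal P}\le\bar\gamma+\frac{\|\bar\rho\|_\infty}{p\zeta}\,\tilde\gamma.\tag{2}$$

*Here $J^\star_{\mathcal P}$ is the minimum cost in $\mathcal P$, and $\tilde\gamma=p\max_i\big(\max_{x_i\in X_i}c_i^\top x_i-\min_{x_i\in X_i}c_i^\top x_i\big)$.* □

## III. Proof of the main results

*Proof of Proposition 1.* (i) The sets $\operatorname{vert}(X_i)$ are finite, so $\rho_i(k)$ takes finitely many values. It is non-decreasing in $k$ because $i\in\mathcal N_i(k)$, so it is eventually constant. By step 4, the final value of agent $i$ is at least that of agent $j$ whenever $(j,i)\in E_\infty$. Strong connectivity makes all final values equal, and steps 3 and 4 give the first inequality in (1). The same argument applies to $\gamma_i(k)$.

(ii) Let $G$ bound $\|A_ix_i-(b-\rho)/m\|$ over all $i$, all $x_i\in\operatorname{conv}(X_i)$ and all $0\le\rho\le\bar\rho$. Since $\ell_i(k)\ge0$ and the projection is non-expansive,

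$$\|\lambda_i(k+1)-\ell_i(k)\|\le G\alpha(k)\to0.\tag{3}$$

Thus $\ell_i(k+1)=\sum_ja^i_j(k+1)\ell_j(k)+o(1)$. Iterating $B=mT$ times gives

$$\ell_i(k+B)=\sum_jw_{ij}\,\ell_j(k)+o(1),\qquad [w_{ij}]=W(k+B)\cdots W(k+1).$$

Follow the support of the first column of this product as the factors are applied one by one. It starts as $\{1\}$ and never shrinks, because the diagonals are positive. Until it contains every agent, some edge of $E_\infty$ leaves it, so it grows within $T$ factors. Hence every $w_{i1}$ is positive, and therefore at least $\eta^B$.

Consequently $\sum_jw_{ij}\ell_j(k)=\eta^B\ell_1(k)+(1-\eta^B)z_i$, where $z_i$ is a convex combination of the vectors $\ell_j(k)$. It follows that

$$\Delta(k+B)\le(1-\eta^B)\Delta(k)+o(1),$$

which implies $\Delta(k)\to0$. □

From now on we use the notation

$$g_i(x_i)=A_ix_i-\frac{b-\bar\rho}m,\qquad L_i(x_i,\lambda)=c_i^\top x_i+\lambda^\top g_i(x_i),\qquad \varphi_i(\lambda)=\min_{x_i\in\operatorname{vert}(X_i)}L_i(x_i,\lambda),$$

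and write $g$, $L$ and $\varphi$ for the sums over $i$. Then $g(x)=Ax-b+\bar\rho$, each $\varphi_i$ is $G$-Lipschitz, and $\varphi(\lambda)=\min_{x\in C}L(x,\lambda)$ is the objective of $\mathcal D_{\bar\rho}$. Set $\varphi^\star=\varphi(\lambda^\star)$, and let $S_i$ be the set of minimizers of $L_i(\cdot,\lambda^\star)$ over $\operatorname{vert}(X_i)$.

We need linear programming duality [8, Theorem 4.4] in the following form.

> *Let $f$ be a scalar affine function and $h$ an affine map into $\mathbb R^p$. If $\min_{y\in C}\{f(y)+\lambda^\top h(y)\}$ attains a maximum over $\lambda\ge0$, then $\min\{f(y):y\in C,\ h(y)\le0\}$ has a solution, and the two optimal values coincide.*

In particular, the optimal value of $\mathcal P_{\mathrm{LP},\bar\rho}$ is $\varphi^\star$.

**Proposition 2** (Ties at the optimal multiplier)**.** *Under Assumptions 1–5, there are $\delta,\sigma>0$ such that:*

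*(i) if $\|\lambda-\lambda^\star\|\le\delta$, then for each $i$ all minimizers of $L_i(\cdot,\lambda)$ over $\operatorname{vert}(X_i)$ lie in $S_i$;*

*(ii) $\varphi(\lambda)\le\varphi^\star-\sigma\|\lambda-\lambda^\star\|$ for all $\lambda\ge0$;*

*(iii) at most $p$ of the sets $S_i$ have more than one element.* □

*Proof.* (i) At $\lambda^\star$, each vertex outside $S_i$ is strictly worse than each vertex in $S_i$. These finitely many strict inequalities persist near $\lambda^\star$.

(ii) Decrease $\delta$ so that it exceeds no positive component of $\lambda^\star$. Every $\lambda\ge0$ then has the form $\lambda^\star+tu$, with $t\ge0$ and $u$ in the compact set $\Omega=\{u:\|u\|=1,\ \lambda^\star+\delta u\ge0\}$. Minimizing $L$ over $\prod_iS_i$ alone gives

$$\varphi(\lambda^\star+tu)\le\varphi^\star+t\,\psi(u),\qquad \psi(u)=\min_{x\in\prod_iS_i}u^\top g(x).$$

By (i), equality holds at $t=\delta$, so uniqueness of $\lambda^\star$ forces $\psi<0$ on $\Omega$. Since $\psi$ is continuous, we can take $\sigma=-\max_\Omega\psi$.

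(iii) Let $F=\prod_i\operatorname{conv}(S_i)$, on which $L(\cdot,\lambda^\star)=\varphi^\star$. We claim that $A$ is injective on $F$. Let $x,x'\in F$ with $Ax=Ax'$. Then also $c^\top x=c^\top x'$. Choose $t>0$ with $t\|g(x)\|\le\sigma$. By (ii), for all $\lambda\ge0$,

$$\varphi(\lambda)+tL(x,\lambda)=\varphi(\lambda)+t\varphi^\star+t(\lambda-\lambda^\star)^\top g(x)\le(1+t)\varphi^\star,$$

with equality at $\lambda^\star$. Duality, applied to $f(y)=c^\top(y+tx)$ and $h(y)=g(y)+tg(x)$, provides $y\in C$ with

$$g(y)+tg(x)\le0,\qquad c^\top(y+tx)=(1+t)\varphi^\star.$$

Thus $(y+tx)/(1+t)$ solves $\mathcal P_{\mathrm{LP},\bar\rho}$. So does $(y+tx')/(1+t)$, which lies in $C$ and has the same cost and consumption. Uniqueness gives $x=x'$, proving the claim.

A linear map that is injective on a convex set preserves its dimension. Hence $\sum_i\dim\operatorname{conv}(S_i)=\dim F\le p$, and (iii) follows. □

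**Proposition 3** (Asymptotics of the iterates)**.** *Under Assumptions 1–5:*

*(i) $\liminf_{r\to\infty}L(x(r),\mu)\le\varphi^\star$ for every $\mu\in\mathbb R^p_+$;*

*(ii) $\ell_i(k)\to\lambda^\star$ for every $i$.* □

*Proof.* For $\mu\ge0$, let $U_\mu(k)=\sum_i\|\ell_i(k)-\mu\|^2$. For $k\ge K_0$,

$$\begin{aligned}U_\mu(k+1)&\le\sum_i\|\lambda_i(k+1)-\mu\|^2\\&\le U_\mu(k)+2\alpha(k)\sum_i(\ell_i(k)-\mu)^\top g_i(x_i(k+1))+mG^2\alpha(k)^2.\end{aligned}\tag{4}$$

The first inequality uses convexity of $\|\cdot\|^2$ and double stochasticity. The second uses step 5 and non-expansiveness of the projection.

By step 2, the $i$-th term of the last sum equals $\varphi_i(\ell_i(k))-L_i(x_i(k+1),\mu)$. Also, $\varphi_i(\ell_i(k))\le\varphi_i(\ell_1(k))+G\Delta(k)$. Therefore

$$U_\mu(k+1)\le U_\mu(k)+2\alpha(k)\big[\varphi(\ell_1(k))-L(x(k+1),\mu)+e(k)\big],\tag{5}$$

where $e(k)=mG\Delta(k)+mG^2\alpha(k)/2\to0$.

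(i) Suppose that the lower limit exceeds $\varphi^\star$. Since $\varphi(\ell_1(k))\le\varphi^\star$, the bracket in (5) eventually stays below a negative constant. As $\sum_k\alpha(k)=\infty$, this contradicts $U_\mu\ge0$.

(ii) Take $\mu=\lambda^\star$ and write $U=U_{\lambda^\star}$. Since $L(x(k+1),\lambda^\star)\ge\varphi^\star$, Proposition 2(ii) bounds the bracket by $-\sigma\|\ell_1(k)-\lambda^\star\|+e(k)$. Fix $\varepsilon>0$. From some iteration on, $e(k)\le\sigma\varepsilon/2$, $\Delta(k)\le\varepsilon$ and $G\alpha(k)\le\varepsilon$. At each such iteration there are two cases.

- If $\|\ell_1(k)-\lambda^\star\|>\varepsilon$, then $U(k+1)\le U(k)-\sigma\varepsilon\alpha(k)$ by (5).
- Otherwise, (3) gives $\|\lambda_i(k+1)-\lambda^\star\|\le3\varepsilon$ for all $i$, so $U(k+1)\le9m\varepsilon^2$ by the first line of (4).

The first case cannot persist forever, because $\sum_k\alpha(k)=\infty$. Once the second has occurred, both cases preserve the bound $U\le9m\varepsilon^2$. Since $\varepsilon$ is arbitrary, $U(k)\to0$. □

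*Proof of Theorem 1.* By Propositions 3(ii) and 2(i), there is $K\ge1$ such that $x_i(k)\in S_i$ for all $i$ and all $k\ge K$. By Proposition 2(iii), two iterates $x(k)$ and $x(r)$ with $k,r\ge K$ differ in at most $p$ agents. Summing (1) over those agents gives

$$Ax(k)-b\le g(x(r)),\qquad c^\top x(k)\le c^\top x(r)+\bar\gamma.$$

Fix $k\ge K$. Multiply the first inequality by $\mu^\top$, where $\mu\ge0$, add the second, and take the lower limit as $r\to\infty$. Proposition 3(i) yields

$$c^\top x(k)+\mu^\top\big(Ax(k)-b\big)\le\varphi^\star+\bar\gamma\qquad\text{for all }\mu\ge0.\tag{6}$$

The left side is bounded above over $\mu\ge0$ only if $Ax(k)\le b$. Since also $x_i(k)\in\operatorname{vert}(X_i)\subseteq X_i$, the iterate $x(k)$ is feasible. □

*Proof of Theorem 2.* Take $K$ as above and let $k\ge K$. Setting $\mu=0$ in (6) gives $c^\top x(k)\le\varphi^\star+\bar\gamma$.

The feasible set of $\mathcal P$ is compact, and it is non-empty by Theorem 1, so $\mathcal P$ has a solution $z$. Evaluating $L(\cdot,\lambda^\star)$ at $z$ and at $\hat x$ gives

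$$\varphi^\star\le L(z,\lambda^\star)\le J^\star_{\mathcal P}+\|\lambda^\star\|_1\|\bar\rho\|_\infty,\tag{7}$$

$$\varphi(0)\le\varphi^\star\le L(\hat x,\lambda^\star)\le c^\top\hat x-m\zeta\|\lambda^\star\|_1.\tag{8}$$

Now $c^\top\hat x-\varphi(0)=\sum_i\big(c_i^\top\hat x_i-\min_{x_i\in X_i}c_i^\top x_i\big)\le m\tilde\gamma/p$. Hence (8) implies $\|\lambda^\star\|_1\le\tilde\gamma/(p\zeta)$, and substituting in (7) proves (2). □

**Remark 1** (Origin of the ingredients)**.** *The contributions of this paper are the comparison of two iterates leading to (6) and the direct proof of Proposition 2(iii). The other ingredients are known, and were proved above for completeness.*

- *Proposition 1(i) is the max-consensus property in [3]. Part (ii) is the usual contraction argument for products of stochastic matrices, cf. [9].*
- *Proposition 2(i) corresponds to [2, Lemma 1]. Part (ii) is the classical sharpness of a unique solution of a linear program, see [10], [11].*
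- *The conclusion of Proposition 2(iii) is due to [1, Theorem 2.5]. There, a simplex tableau count for the solution of the relaxation is transferred to the Lagrangian minimizers. The injectivity of $A$ on $F$ is a form of the familiar non-degeneracy of linear programs with unique primal and dual solutions.*
- *Inequality (4) is the standard subgradient estimate, cf. [7] and [6, Lemma 2]. The two-case argument in Proposition 3(ii) is classical [12], and was used in [13] to dispense with square-summability in distributed subgradient methods.*
- *Estimates (7) and (8) are essentially those of [1], [2], with the multiplier bound of [14, Lemma 1].* □

## IV. Application: charging in a single time slot

The following example shows that Proposition 3(i) can hold only as a lower limit, even when all late iterates are feasible.

Vehicle $i$ either charges ($x_i=1$) or does not ($x_i=0$). Charging uses one unit of power and is worth $v_i$, where $v_1>\dots>v_m>0$. Thus $p=1$, $X_i=\{0,1\}$, $A_i=1$ and $c_i=-v_i$. Let $b=n+\frac12$ for an integer $n$ with $1\le n<m$, and let Assumptions 2–4 hold.

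Steps 3 and 4 give $\bar\rho\in\{0,1\}$. If $\bar\rho=0$, then by (1) every vehicle keeps its first decision, which is to charge. Since $b<m$, the multipliers then diverge, and step 2 eventually selects $x_i=0$, a contradiction. Hence $\bar\rho=1$.

Assumption 5 holds, with $\lambda^\star=v_n$: the relaxation charges the first $n-1$ vehicles fully and vehicle $n$ by one half. Only $S_n$ has two elements, so for large $k$,

$$Ax(k)=n-1+x_n(k)\le b,\qquad L(x(k),\mu)=\varphi^\star+(\mu-v_n)\big(x_n(k)-\tfrac12\big).$$

Proposition 3(i), applied with $\mu>v_n$ and with $\mu=0$, shows that $x_n(k)$ takes both values infinitely often. The iterates therefore do not converge, and they violate the tightened constraint infinitely often. Each late violation is one agent's decision away from an iterate that satisfies that constraint, and the reserve absorbs the difference.

## V. Concluding remarks

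We have proved the feasibility and performance theorems of [3] with the original constants. The assumptions are the same, except that the step sizes need be neither monotone nor square-summable. Both theorems follow from inequality (6), which is obtained by comparing late iterates with one another, so no primal recovery is needed. As in [3], the proof gives no explicit bound on $K$.
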